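# The curvature of the graph Helmholtzian: Ricci tensor, Weitzenböck operator & Żuk's criterion from point cloud data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hodge Laplacian of a manifold contains a curvature term. We ask where this term is in the graph Helmholtzian of Chen, Wu, Meilă and Kevrekidis, and find it in the links of their complex. For a sample from a $d$-manifold at scale $h$, the $d$ leading non-trivial eigenvalues of every vertex link are $\frac12-c\,h^2\,\mathrm{Ric}_j$, up to an explicit error. This holds with ambient Euclidean distances, and even for the unweighted Vietoris–Rips complex. For Gaussian weights we treat every degree and every smooth positive density, and show that the curvature term of Garland's method converges to the Weitzenböck operator. We also find the sharp threshold for Żuk's spectral criterion, including its constant. It occurs at $nh^{d+4}\asymp\log n/(\min\mathrm{Ric})^2$.

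## 1 Motivation

Chen, Wu, Meilă and Kevrekidis [CWMK] estimate the 1-Laplacian $\Delta_1$ of a manifold by a matrix $\mathcal L_1$ on a Vietoris–Rips (VR) complex. They weight each triangle by a product of three edge kernels, and obtain all lower weights by summation. In their local computation $\Delta_1$ is a coordinate-wise Laplacian, and no curvature term appears. Yet $\Delta_1=\nabla^*\nabla+\mathrm{Ric}$. *Where is the Ricci curvature in $\mathcal L_1$?*

Their weights suggest a place to look. Summing weights downwards is also the convention of Garland's method, which bounds a Laplacian by the spectra of links. In degree one the critical link eigenvalue is $\frac12$. Under a product kernel in flat space, the expected third vertex of a triangle is the midpoint of the other two. Linear functions on a link therefore have eigenvalue exactly $\frac12$. The construction is critical for Garland's method, and the next term in the expansion decides whether the method applies.

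We compute that term. Garland called his quantity "$p$-adic curvature" by analogy with differential geometry [Gar]. On these complexes the analogy becomes a limit theorem:

1. Vertex links converge to the Ricci tensor (Theorem 2).
2. With Gaussian weights, Garland's curvature converges to the Weitzenböck operator in every degree (Theorems 3 and 4).
3. The worst link has explicit asymptotics (Theorem 5), which give the sharp threshold for Żuk's criterion (Corollary 6).

Sections 2 and 3 define the objects and Section 4 states the results. Sections 5 and 6 discuss earlier work and applications. Complete proofs are in the Supplement, whose items carry the prefix S.

## 2 Background: Garland's method

**Weighted complexes.** Fix $k\ge1$ and put $\rho=1/(k+1)$. Given weights $w$ on $(k+1)$-simplices, give each lower simplex the total weight of its cofaces of one dimension higher. With boundary matrices $B_j$ and diagonal weight matrices $\mathbf W_j$, set [HJ]
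$$\mathcal L_k^{\rm up}=\mathbf W_k^{-1}B_{k+1}\mathbf W_{k+1}B_{k+1}^\top,\qquad \mathcal L_k^{\rm down}=B_k^\top\mathbf W_{k-1}^{-1}B_k\mathbf W_k .$$
Both are self-adjoint for the norm $\|f\|^2=f^\top \mathbf W_kf$. The Helmholtzian of [CWMK] is $\mathcal L_1=\frac14\mathcal L_1^{\rm down}+\mathcal L_1^{\rm up}$.

**Links.** The link of a simplex $\tau$ with $k$ vertices is the graph with edge weights $w(\tau,y,z)$. Its random walk is $A_\tau(y,z)=w(\tau,y,z)/w(\tau,y)$, with stationary law $\pi_\tau$ and eigenvalues $1=\mu_0\ge\mu_1(\tau)\ge\cdots$.

A $k$-cochain $f$ induces functions $f_\tau(y)=f(\tau,y)$, and $\sum_\tau w(\tau)\|f_\tau\|_{\pi_\tau}^2=(k+1)\|f\|^2$. Expanding the square of the coboundary gives the first of Garland's identities [Gar, BŚ]; the second is immediate:
$$\langle\mathcal L_k^{\rm up}f,f\rangle=\sum_\tau w(\tau)\langle(\rho-A_\tau)f_\tau,f_\tau\rangle_{\pi_\tau},\qquad \langle\mathcal L_k^{\rm down}f,f\rangle=\sum_\tau w(\tau)(\pi_\tau f_\tau)^2. \tag{1}$$
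*Żuk's criterion* is the condition that $\mu_1(x)<\frac12$ at every vertex $x$. It forces $\beta_1=0$, and property (T) for the fundamental group [Żuk, BŚ].

**Curvature.** Let $\mathcal M\subset\mathbb R^D$ have second fundamental form $\mathrm{II}$. Our conventions are
$$R(a,b,a',b')=\mathrm{II}(a,b')\cdot\mathrm{II}(b,a')-\mathrm{II}(a,a')\cdot\mathrm{II}(b,b'),$$
$K(a,b)=R(a,b,b,a)$ and $\mathrm{Ric}(a,b)=\sum_iR(e_i,a,b,e_i)$. For a density $p$, let
$$\mathrm{Ric}^p=\mathrm{Ric}-(k+2)\operatorname{Hess}\log p$$
be the Bakry–Émery tensor of the measure $p^{k+2}\,\mathrm{vol}$. The curvature term of the Hodge Laplacian of that measure on $k$-forms is the *Weitzenböck operator*
$$\langle\mathcal W\omega,\omega\rangle=\frac1{(k-1)!}\Big(\mathrm{Ric}^p_{ij}\,\omega_{iI}\omega_{jI}-\frac{k-1}2R_{ilmj}\,\omega_{ilI'}\omega_{jmI'}\Big). \tag{2}$$
All indices, including the tuples $I$ and $I'$, are summed freely in an orthonormal frame.

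## 3 Problem formulation and main algorithm

We sample $n$ independent points from a smooth positive density $p$ on a smooth closed connected submanifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ge2$ and volume one. Each $(k+1)$-simplex gets the weight $\prod\kappa(\|x-y\|^2/h^2)$, the product being over its edges. The cut-off at the VR radius $\delta$ is included in $\kappa$. We consider two regimes.

* **(R), the Rips regime.** Here $k=1$, $p\equiv1$ and $h=\delta$. The kernel is non-increasing, vanishes on $(1,\infty)$, and takes values in $[\kappa_0,1]$ on $[0,1]$, for a fixed $\kappa_0>0$. It may depend on $n$. Put $L=1$.
* **(G), the Gaussian regime.** Here $k$ and $p$ are arbitrary, and $\kappa(s)=e^{-s}\mathbf 1(s\le L^2)$ with $L=\log(1/h)$. Thus $h$ is the bandwidth $\varepsilon$ of [CWMK], and $\delta=hL$.

The unweighted VR complex is in (R). So is the scaling $\delta=O(\varepsilon^{3/2})$ proposed in [CWMK], for which $\kappa(s)=e^{-\theta^2s}\mathbf 1(s\le1)$ and $\theta=\delta/\varepsilon\to0$.

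**The flat link.** Let $(U,V)\in\mathbb R^d\times\mathbb R^d$ have density $W_0/Z_0$, where
$$W_0(u,v)=\kappa(|u|^2)^k\,\kappa(|v|^2)^k\,\kappa(|u-v|^2),$$
with the cut-off omitted in (G). Let $\pi_0$ be the density of $U$, let $A_0f(u)=\mathbb E[f(V)\mid U=u]$, and let $\sigma^2=\mathbb E U_1^2$. Put
$$c_\kappa=\frac{\mathbb E|U\wedge V|^2}{6d(d-1)\sigma^2}\ \text{ in (R)},\qquad c_\kappa=\frac1{2(k+1)^2(k+2)}\ \text{ in (G)}.$$
For the Gaussian with $k=1$, both expressions equal $1/24$.

**Algorithm 1 (LinkCurvature).** For each simplex $\tau$ with $k$ vertices:

1. Compute $\mu_1,\dots,\mu_d$ and the associated spectral projection $P_\tau$ of $A_\tau$.
2. Return the curvatures $\hat\lambda_j(\tau)=(\rho-\mu_j)/(c_\kappa h^2)$.
3. With $\ell_e(y)=e\cdot y$, return the quadratic form $\hat G_\tau(e)=\langle(\rho-A_\tau)P_\tau\ell_e,\ell_e\rangle_{\pi_\tau}/(c_\kappa\sigma^2h^4)$.

**The curvature operator.** Define $\mathcal R_k$ by
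$$\langle\mathcal R_kf,f\rangle=\sum_\tau w(\tau)\langle(\rho-A_\tau)P_\tau f_\tau,f_\tau\rangle_{\pi_\tau}.$$
By (1),
$$\mathcal L_k^{\rm up}+(1-\rho)\mathcal L_k^{\rm down}=\mathcal B_k+\mathcal R_k, \tag{3}$$
where $\mathcal B_k$ collects the link eigenvalues $\mu_{d+1},\mu_{d+2},\dots$. These will stay below $\rho$, so that $\mathcal B_k\ge0$. Our problem is to identify $\mathcal R_k$.

## 4 Consistency results for the link curvature

**Assumption 1.** As $n\to\infty$, we have $h\to0$ and $\eta:=\sqrt{\log n/(nh^d)}\to0$.

**Assumption 2.** For a fixed $g\in(0,\rho)$, we have $A_0\le\rho-g$ on the orthogonal complement of the affine functions in $L^2(\pi_0)$.

Both assumptions are in force in the theorems and corollaries. The second holds for all the kernels named above.

**Lemma 1.** *Linear functions are eigenfunctions of $A_0$ with eigenvalue $\rho$. Assumption 2 holds in (G). It holds in (R) for $\kappa(s)=e^{-\theta^2s}\mathbf 1(s\le1)$, uniformly over $0\le\theta\le\theta_0(d)$, for some $\theta_0(d)>0$. For any other fixed kernel in (R), it suffices to check it on radial functions.*

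We write *w.o.p.* for "with probability at least $1-n^{-\Lambda}$ for large $n$". Here $\Lambda$ is arbitrary, and constants may depend on it. The eigenvalues of a quadratic form are $\lambda_1\le\dots\le\lambda_d$.

### Pointwise convergence of vertex links

**Theorem 2.** *In (R), w.o.p., every vertex $x$ satisfies $\mu_{d+1}(x)\le\frac12-\frac g2$ and*
$$|\hat\lambda_j(x)-\lambda_j(\mathrm{Ric}_x)|+|\hat G_x(e)-\mathrm{Ric}_x(e,e)|\le C\Big(h^2+\sqrt{\frac{\log n}{nh^{d+4}}}\Big)$$
*for all $j\le d$ and all unit vectors $e\in T_x\mathcal M$.*

*Sketch of proof.* Testing $\frac12-A_x$ on linear functions compares the side of a random triangle opposite $x$ with the two sides at $x$. A perturbation of the weights that is symmetric in the three vertices drops out of this comparison. To leading order, the discrepancy between chords and geodesics is such a perturbation. One integration by parts turns the remaining terms into $\mathrm{Ric}$. See Supplements C and D.

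For the unweighted complex, the $\hat\lambda_j(x)$ depend only on $h$, $d$ and the abstract graph induced on the neighbours of $x$. The choice $h=(\log n/n)^{1/(d+8)}$ gives a uniform error of order $(\log n/n)^{2/(d+8)}$.

### Convergence in every degree

Let $x$ be the Riemannian centre of mass of $\tau$. Write the vertices of $\tau$ as $\exp_x(ht_i)$, so that $\sum_it_i=0$, and set
$$G_\tau(e)=\mathrm{Ric}^p_x(e,e)+\mathrm{II}(e,e)\cdot\Big(\frac{k-1}2\operatorname{tr}\mathrm{II}-(k+2)\sum_{i=1}^k\mathrm{II}(t_i,t_i)\Big). \tag{4}$$

**Theorem 3.** *In (G), w.o.p., every simplex $\tau$ with $k$ vertices satisfies $\mu_{d+1}(\tau)\le\rho-\frac g2$ and*
$$|\hat\lambda_j(\tau)-\lambda_j(G_\tau)|+|\hat G_\tau(e)-G_\tau(e)|\le C(hL^C+\eta/h^2)$$
*for all $j\le d$ and all unit vectors $e\in T_x\mathcal M$.*

For $k=1$ the limit is $\mathrm{Ric}-3\operatorname{Hess}\log p$. For $k\ge2$ an individual link depends on the embedding. This dependence cancels when the links are assembled into $\mathcal R_k$.

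**Theorem 4.** *In (G), let $1\le k\le d$ and $nh^{d+4}/\log n\to\infty$. Let $\omega\ne0$ be a smooth $k$-form on $\mathcal M$, and let $f$ be the cochain obtained by integrating a smooth extension of $\omega$ over affine simplices. Then, in probability,*
$$\frac{2k(k+1)(k+2)}{h^2}\,\frac{\langle\mathcal R_kf,f\rangle}{\|f\|^2}\longrightarrow\frac{\int_{\mathcal M}\langle\mathcal W\omega,\omega\rangle\,p^{k+2}}{\int_{\mathcal M}|\omega|^2\,p^{k+2}} .$$

*Sketch of proof.* The shape of $\tau$ is asymptotically Gaussian. Averaging (4) against an alternating form antisymmetrizes $\mathrm{II}\cdot\mathrm{II}$, and the Gauss equation then gives (2). See Supplement E.

### The worst link

Let $k=1$ and $p\equiv1$, in either regime. For a unit vector $e$, define
$$\psi_e(u)=\tfrac12\pi_0(u)\big(\mathbb E[(e\cdot V)^2\mid U=u]-(e\cdot u)^2\big),\qquad \gamma=\frac{\|\psi_e\|_{L^2(\mathbb R^d)}}{c_\kappa\sigma^2}.$$
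Assumption 2 implies $\gamma>0$. For the Gaussian, $\psi_e=-\frac18\pi_0(u)(3(e\cdot u)^2-1)$ and $\gamma^2=\frac{243}4(\frac3{4\pi})^{d/2}$. Put $\mathrm{Ric}_*=\min_{x\in\mathcal M}\lambda_1(\mathrm{Ric}_x)$.

**Theorem 5.** *Let $s_n=\sqrt{2d\log(1/h)/(nh^{d+4})}$. Then*
$$\min_{\text{vertices }x}\hat\lambda_1(x)=\mathrm{Ric}_*-\gamma s_n+o_P(1+s_n).$$

*Sketch of proof.* To leading order, the fluctuation of a link is a linear statistic with profile $\psi_e$. There are $h^{-d+o(1)}$ essentially independent links, and moderate deviations determine their minimum. See Supplement F.

## 5 Related works and discussion

**Garland's method.** The parallel with the Bochner–Matsushima formula is due to Garland [Gar] and was developed by Pansu [Pan]. Oppenheim's trickle-down theorem [Opp] also has a Bochner-type proof [CL]. Forman [For] defines a curvature through a different splitting of the Hodge Laplacian. We know of no earlier theorem in which link spectra converge to the curvature tensors of a general manifold.

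**Links of geometric complexes.** The closest work is by Liu, Mohanty, Schramm and Yang [LMSY]. They prove that random VR complexes on spheres of dimension $\Theta(\log n)$ can have all non-trivial link eigenvalues below $\frac12$. They also observe that a link determines the radius of the sphere. We work in fixed dimension, where we treat every closed manifold, recover the whole Ricci tensor, and locate the threshold exactly.

**Curvature from point clouds.** Ollivier curvature of random geometric graphs converges to Ricci curvature when computed on mesoscopic neighbourhoods [HLTK]. García Trillos and Weber [GTW] give non-asymptotic bounds. They require approximations of geodesic distance more accurate than the Euclidean distance, whereas Theorem 2 needs no such correction. Other estimators iterate a kernel Laplacian [AW] or fit local polynomials [AL]. The latter use coordinates and attain faster rates on very smooth manifolds, so we claim no minimax optimality.

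**Empirical Hodge Laplacians.** Lê [Lê] estimates curvature terms separately and inserts them into an operator on sampled forms. Lee and Maggs [LM] prove convergence of cochain inner products and codifferential energies on VR complexes. Theorem 4 extracts the curvature term from the simplicial operator itself.

## 6 Applications of the link curvature

### The threshold for Żuk's criterion

**Corollary 6.** *In the setting of Theorem 5, suppose that $\mathrm{Ric}_*>0$, and put*
$$\Xi_n=\frac{(d+4)\,\mathrm{Ric}_*^2}{2d\,\gamma^2}\cdot\frac{nh^{d+4}}{\log n}.$$
*The probability that Żuk's criterion holds tends to $1$ if $\liminf\Xi_n>1$, and to $0$ if $\limsup\Xi_n<1$. If instead $\mathrm{Ric}_*<0$, it tends to $0$ at every scale allowed by Assumption 1.*

*Proof.* The criterion says that $\min_x\hat\lambda_1(x)>0$. If $\Xi_n$ equals a constant $\Xi$, then $\log(1/h)\sim\log n/(d+4)$, so $\gamma s_n\to\mathrm{Ric}_*/\sqrt\Xi$. Since $s_n$ is decreasing in $h$, Theorem 5 gives both limits. The last claim is immediate from Theorem 5. ∎

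### A Bochner inequality for the Helmholtzian

**Corollary 7.** *In (G), let $k=1$ and $nh^{d+4}/\log n\to\infty$, and suppose $\mathrm{Ric}^p\ge K_0>0$. Then, w.o.p., $24h^{-2}\mathcal L_1\ge K_0-o(1)$. On divergence-free flows the bound improves to $2K_0-o(1)$.*

*Proof.* By Theorem 3, every $\mu_1(x)$ is at most $\mu=\frac12-h^2(K_0-o(1))/24$. By (1),
$$\mathcal L_1^{\rm up}+\tfrac12\mathcal L_1^{\rm down}\ge(\tfrac12-\mu)(2-\mathcal L_1^{\rm down}).$$
On $\ker\mathcal L_1^{\rm down}$ this gives $\mathcal L_1^{\rm up}\ge1-2\mu$. On the orthogonal complement, $\mathcal L_1^{\rm up}=0$, and it gives Oppenheim's bound $\mathcal L_1^{\rm down}\ge(1-2\mu)/(1-\mu)$. ∎

## 7 Conclusion

Product-kernel weights make flat space exactly critical for Garland's method. The first departure from criticality is the Ricci tensor in degree one and, for Gaussian weights, the Weitzenböck operator in every degree. For intermediate fixed ratios $\delta/\varepsilon$, our results are conditional on the radial part of Assumption 2. We make no claim about the limit of the non-negative part $\mathcal B_k$ in (3).

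## References

* [AL] E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019).
* [AW] A. Ache, M. Warren. Ricci curvature and the manifold learning problem. *Adv. Math.* 342 (2019).
* [BŚ] W. Ballmann, J. Świątkowski. On $L^2$-cohomology and property (T) for automorphism groups of polyhedral cell complexes. *GAFA* 7 (1997).
* [CL] X. Chen, K. Liu. Spectral gap of down-up walks via trickle-down: a simplified and sharpened analysis. arXiv:2609.19514.
* [CWMK] Y.-C. Chen, W. Wu, M. Meilă, I. G. Kevrekidis. Helmholtzian Eigenmap. arXiv:2103.07626.
* [For] R. Forman. Bochner's method for cell complexes and combinatorial Ricci curvature. *Discrete Comput. Geom.* 29 (2003).
* [Gar] H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Ann. of Math.* 97 (1973).
* [GLZ] E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II* (2000).
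* [GTW] N. García Trillos, M. Weber. Continuum limits of Ollivier's Ricci curvature on data clouds. arXiv:2307.02378.
* [HJ] D. Horak, J. Jost. Spectra of combinatorial Laplace operators on simplicial complexes. *Adv. Math.* 244 (2013).
* [HLTK] P. van der Hoorn, G. Lippner, C. Trugenberger, D. Krioukov. Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds. arXiv:2009.04306.
* [KG] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6 (2000).
* [Lê] H. V. Lê. Empirical Hodge Laplacians. arXiv:2605.22265.
* [LM] D. Lee, K. Maggs. The geometry of cochains on sampled Vietoris–Rips complexes. arXiv:2608.11137.
* [LMSY] S. Liu, S. Mohanty, T. Schramm, E. Yang. Local and global expansion in random geometric graphs. arXiv:2210.00158.
* [Opp] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I. *Discrete Comput. Geom.* 59 (2018).
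* [Pan] P. Pansu. Formules de Matsushima, de Garland et propriété (T) pour des groupes agissant sur des espaces symétriques ou des immeubles. *Bull. SMF* 126 (1998).
* [Żuk] A. Żuk. La propriété (T) de Kazhdan pour les groupes agissant sur les polyèdres. *C. R. Acad. Sci. Paris* 323 (1996).

# Supplementary Material

## A Proof of Lemma 1

In (G), the pairs $(U_i,V_i)$ are independent Gaussian pairs with correlation $\rho$ and variance $\sigma^2=(k+1)/(2k(k+2))$. By Mehler's formula, Hermite polynomials of degree $j$ have eigenvalue $\rho^j$.

In (R), the conditional density of $V$ is proportional to $\kappa(|v|^2)\kappa(|u-v|^2)$. It is symmetric about $u/2$, so linear functions have eigenvalue $\frac12$. The operator $A_0$ is compact and commutes with rotations. It therefore suffices to exclude further eigenvalues $\ge\frac12$ among the functions $f=\varphi(|u|)Y_\ell(u/|u|)$, where $Y_\ell$ is a normalized spherical harmonic of degree $\ell$.

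**Degrees $\ell\ge1$.** By the Funk–Hecke formula, $\langle A_0f,f\rangle=\iint a_\ell(r,s)\varphi(r)\varphi(s)\,dr\,ds$, where
$$a_\ell(r,s)=a(r,s)\int_{-1}^1\kappa(r^2+s^2-2rst)\,\mathsf P_\ell(t)(1-t^2)^{\frac{d-3}2}dt .$$
Here $a>0$ is symmetric on $(0,1)^2$ and independent of $\ell$, and $\mathsf P_\ell$ is the Gegenbauer polynomial with $\mathsf P_\ell(1)=1$.

The factor $\kappa$ is non-decreasing in $t$, so it is a constant plus a positive mixture of indicators of intervals $[t_0,1]$ with $|t_0|<1$. The constant contributes nothing. The Gegenbauer differential equation gives
$$\int_{t_0}^1\mathsf P_\ell(t)(1-t^2)^{\frac{d-3}2}dt=\frac{(1-t_0^2)^{(d-1)/2}}{d-1}\cdot\frac{\mathsf P_\ell'(t_0)}{\mathsf P_\ell'(1)} .$$
For $\ell\ge2$, $\mathsf P_\ell'$ is a non-constant Gegenbauer polynomial of index $d/2$, so $|\mathsf P_\ell'(t_0)|<\mathsf P_\ell'(1)$. Hence $|a_\ell|\le a_1$, strictly wherever $a_1>0$. Also $a_1>0$ when $r+s>1$, because the factor $\kappa$ is then non-constant.

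Since $\varphi(r)=r$ has eigenvalue $\frac12$ in degree one,
$$\tfrac12\|f\|^2-\iint a_1(r,s)\varphi(r)\varphi(s)=\tfrac12\iint a_1(r,s)\,rs\Big(\frac{\varphi(r)}r-\frac{\varphi(s)}s\Big)^2 .$$
The right side vanishes only if $\varphi$ is a multiple of $r$. This settles $\ell=1$. Applying the identity to $|\varphi|$ and using strict domination gives $\langle A_0f,f\rangle<\frac12\|f\|^2$ for $\ell\ge2$ and $f\neq0$.

**Degree zero, for the indicator kernel.** Given $|u|=r$, the point $V$ is uniform on the lens $\mathbb B\cap(\mathbb B+u)$, where $\mathbb B$ is the unit ball. Let $\phi_r(s)$ be the density of $|V|$ relative to the law of the radius of a uniform point of $\mathbb B$. The lens is convex and contains $0$, so $\phi_r$ is non-increasing.

For $r>0$, $\phi_r(1)$ is the volume of the sector over the cap $\{|v|=1,\ v\cdot u\ge r^2/2\}$, divided by the volume of the lens. This sector contains the half-lens $\{|v|\le1,\ v\cdot u\ge r^2/2\}$ and a further cone of positive volume. Thus $\phi_r>\frac12$ on $[0,1]$. The same holds for $\phi_0=1$.

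On radial functions, therefore, $A_0=\frac12\Pi+\frac12A'$, where $\Pi$ maps to constants and $A'$ is a Markov kernel with positive density. An eigenfunction with non-zero eigenvalue is continuous on $[0,1]$. If it is non-constant, $A'$ strictly reduces its oscillation, so the eigenvalue has modulus less than $\frac12$.

This proves the case $\theta=0$. For small $\theta$, the symmetrized kernel of $A_0$ changes by a factor $1+O(\theta^2)$, so the gap persists. ∎

## B Local coordinates

Fix $\tau$ and its centre $x$, and represent $\exp_x(hu)$ by $u\in\mathbb R^d$. All coordinates below are $O(L)$, and all estimates are uniform in $\tau$. Put $\alpha=h^2L^{C_0}$ for a large constant $C_0$.

Let $D(a,b)=h^{-2}\|\exp_x(ha)-\exp_x(hb)\|^2$. Integrating the differential of $\exp_x$ along a segment gives
$$D(a,b)=|a-b|^2+(a-b)^\top M(ha,hb)(a-b). \tag{S1}$$
The smooth matrix $M$ vanishes to second order at the origin, because $\mathrm{II}$ takes normal values. The standard expansions of geodesic distance and of chord length identify the leading term:
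$$\begin{gathered}D(a,b)=|a-b|^2-h^2\Gamma(a,b)+h^3\Gamma_5(a,b)+O(h^4L^4|a-b|^2),\\ \Gamma(a,b)=\tfrac13K(a,b)+\tfrac1{12}|\mathrm{II}(a-b,a-b)|^2 .\end{gathered}\tag{S2}$$
Here $\Gamma_5$ is a homogeneous quintic, of size $O(L^3|a-b|^2)$. The sampling law divided by $h^dp(x)$ is $m=J\,du$, where
$$\begin{gathered}\log J(u)=h\nabla\log p\cdot u+h^2j_2(u)+h^3j_3(u)+O(h^4L^4),\\ j_2(u)=\tfrac12\operatorname{Hess}\log p(u,u)-\tfrac16\mathrm{Ric}(u,u),\end{gathered}\tag{S3}$$
and $j_3$ is a homogeneous cubic.

Let $W(u,v)=w(\tau,u,v)\exp\big((k+2)\sum_i|t_i|^2\big)$. Let $\Omega$ be the set of $u$ within distance $\delta$ of all vertices of $\tau$. On $\Omega$ define
$$q(u)=\int W(u,v)\,dm(v),\qquad T(u,v)=\frac{W(u,v)}{q(u)},\qquad S(u,v)=\sqrt{T(u,v)T(v,u)},$$
and extend $S$ by zero. Write $T_0$ and $S_0$ for the flat versions. Let $\nu$ be the probability measure proportional to $W\,dm\,dm$. Call a function *tame* if it is $O(e^{-c(|u|^2+|v|^2)})$ for some $c>0$.

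**Lemma S1.**

1. *$T(u,v)\le Ce^{-c|v-\rho u|^2}$, and $W$ and $S$ are tame.*
2. *$\|W-W_0\|_2+\|S-S_0\|_2\to0$.*
3. *Uniformly on $\Omega$, $\int v\,T(u,v)\,dm(v)=\rho u+\frac12\rho h\nabla\log p+O(\alpha)$.*
4. *$\operatorname{Cov}_\nu(u)=\sigma^2I+O(\alpha)$ and $\mathbb E_\nu u=h\nabla\log p/(2k)+O(\alpha)$.*

*Proof.* In (R), (S1) and monotonicity place $\kappa(D(a,b))$ between the two values $\kappa((1\pm Ch^2)|a-b|^2)$. Therefore
$$\int|\kappa(D(a,b))-\kappa(|a-b|^2)|\,da=O(h^2),$$
and $\|W-W_0\|_1=O(h^2)$. After cancelling the factor that depends only on $u$, both $T$ and $T_0$ are defined for $|u|\le3/2$, with normalizing constants bounded below. They are bounded, and $\|T(u,\cdot)-T_0(u,\cdot)\|_1=O(h^2)$. All four claims follow, using $|\sqrt a-\sqrt b|^2\le|a-b|$ for $S$.

In (G), (S2) and $\sum t_i=0$ give $W=W_0e^{O(h^2L^4)}$ on the support of $W$. For $u\in\Omega$, the point $\rho u$ is the barycentre of $t_1,\dots,t_k,u$, so it lies within $(k\rho+o(1))L$ of each of them. The support of $W(u,\cdot)$ thus contains the ball of radius $L/(k+2)$ about $\rho u$. Likewise, the support of $W$ contains $\{|u|,|v|\le cL\}$.

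The cut-off therefore removes a Gaussian mass $O(e^{-cL^2})$, both jointly and conditionally on $u$. This is smaller than any power of $h$. Up to this error and a factor $1+O(\alpha)$, the joint and conditional laws are the flat Gaussian laws tilted by $e^{h\nabla\log p\cdot(u+v)}$. Completing the square gives the claims. ∎

## C Reduction to a $d\times d$ matrix

Condition on the vertices of $\tau$, and let $u_i$ be the coordinates of the other sample points in the chart. Put $N=(n-k)h^dp(x)$ and $\hat m=N^{-1}\sum_i\delta_{u_i}$. Bernstein's inequality gives, w.o.p.,
$$|(\hat m-m)\varphi|\le C(\eta\|\varphi\|_2+\eta^2\|\varphi\|_\infty). \tag{S4}$$
For symmetric tame $F$ we also have, w.o.p.,
$$\frac1{N^2}\sum_{i\ne j}F(u_i,u_j)=\iint F\,dm\,dm+2(\hat m-m)\Big(\int F(\cdot,v)\,dm(v)\Big)+O(\eta^2). \tag{S5}$$
This is Hoeffding's decomposition, together with the following consequence of [GLZ] and decoupling. If $F^\circ$ is a bounded canonical symmetric kernel and $s\ge1$, then outside an event of probability $Ce^{-s}$,
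$$\Big|\sum_{i\ne j}F^\circ(X_i,X_j)\Big|\le C\Big(s\sqrt{n^2\,\mathbb E (F^\circ)^2}+s^{3/2}\sqrt{n\sup_y\mathbb EF^\circ(X,y)^2}+s^2\|F^\circ\|_\infty\Big).$$
In our case the three coefficients are $O(N)$, $O(\sqrt N)$ and $O(1)$, and we take $s=C\log n$.

Let $\hat\nu$ be the law on pairs $(u_i,u_j)$, $i\ne j$, proportional to $W$. Its marginal is $\pi_\tau$. Define
$$Q(e)=\rho\operatorname{Var}_\nu(e\cdot u)-\operatorname{Cov}_\nu(e\cdot u,e\cdot v),$$
and define $\hat Q$ in the same way from $\hat\nu$. Put $r=\alpha+\eta$.

**Proposition S2.** *W.o.p., for all $\tau$, we have $\mu_{d+1}\le\rho-g/2$, $\|(\rho-A_\tau)P_\tau\|=O(r)$ and $\hat Q=Q+O(\eta)$. Moreover, for $j\le d$ and unit $e$,*
$$\rho-\mu_j=\lambda_j(\hat Q)/\sigma^2+O(r^2),\qquad c_\kappa\sigma^2h^2\hat G_\tau(e)=\hat Q(e)+O(r^2).$$

*Proof.* There are at most $n^k$ choices of $\tau$, so it suffices to treat one. By (S5), the moments of $\hat\nu$ and $\nu$ of order at most two differ by $O(\eta)$. In particular $\hat Q=Q+O(\eta)$.

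Condition also on $u_i\in\Omega$, and apply (S4) to $T(u_i,v)$ and to $T(u_i,v)(v-\rho u_i)$. With Lemma S1 this gives, for all $i$,
$$\frac1N\sum_{j\ne i}W(u_i,u_j)=q(u_i)(1+O(\eta)),\qquad \big[(A_\tau-\rho)(e\cdot u)\big](u_i)=\text{const}+O(r). \tag{S6}$$

*The gap.* We use a finite-rank approximation, in the spirit of [KG]. By (S6), $A_\tau$ is similar to a symmetric matrix with zero diagonal and entries $(1+O(\eta))S(u_i,u_j)/N$.

Choose a symmetric step function $S'$ on a finite grid of cubes with $\|S'-S_0\|_2\le g/4$. One grid serves all kernels in (R), by Helly's selection theorem. Apply (S5) to $S^2$ and to $(S-S')^2$. It shows that our matrix, padded with zeros, is within Frobenius distance $g/4+o(1)$ of $(S'(u_i,u_j)/N)$. The diagonal contributes only $O(N^{-1/2})$.

The $\hat m$-mass of each cube tends to its volume. Hence the non-zero eigenvalues of the last matrix are within $o(1)$ of those of the integral operator $S'$. Weyl's inequality and Assumption 2 give $\mu_{d+1}\le\rho-g/2$.

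*The cluster.* Let $\hat\Sigma=\operatorname{Cov}_{\pi_\tau}(u)=\sigma^2I+O(r)$. The map
$$Ye=(\hat\Sigma^{-1/2}e)\cdot(u-\pi_\tau u)$$
is an isometry from $\mathbb R^d$ into the mean-zero functions. By (S6), $\|(\rho-A_\tau)Y\|=O(r)$, so $\hat Q=O(r)$. The gap gives $\|(1-P_\tau)Y\|=O(r)$. Consequently $Y^*P_\tau Y=I+O(r^2)$, and
$$Y^*(\rho-A_\tau)P_\tau Y=Y^*(\rho-A_\tau)Y+O(r^2)=\hat Q/\sigma^2+O(r^2).$$
Since $P_\tau Y(Y^*P_\tau Y)^{-1/2}$ is an isometry onto the range of $P_\tau$, the eigenvalue and norm estimates follow. Finally, for tangent $e$ we have $\ell_e/h=\text{const}+e\cdot u+O(\alpha)$, because $e\cdot\mathrm{II}=0$. This gives the estimate for $\hat G_\tau$. ∎

## D Proofs of the pointwise convergence

Theorems 2 and 3 follow from Proposition S2 and the two expansions below.

### D.1 The Rips regime

**Proposition S3.** *In (R), $Q(e)=c_\kappa\sigma^2h^2\,\mathrm{Ric}(e,e)+O(h^4)$.*

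*Proof.* Let $\xi_1=u$, $\xi_2=v$ and $\xi_3=u-v$ be the sides of the triangle $(0,u,v)$, and set
$$\Phi=(e\cdot\xi_3)^2-\tfrac12(e\cdot\xi_1)^2-\tfrac12(e\cdot\xi_2)^2 .$$
For $k=1$ we have
$$Q(e)=\tfrac12\mathbb E_\nu\Phi+\tfrac12(\mathbb E_\nu\, e\cdot u)^2. \tag{S7}$$
The last term is $O(h^4)$, and $\iint W\,dm\,dm=Z_0+O(h^2)$. With $\beta=\mathbb E|U\wedge V|^2/(d(d-1))$, it therefore suffices to prove
$$\iint\Phi W\,dm\,dm=\tfrac13Z_0\beta h^2\,\mathrm{Ric}(e,e)+O(h^4). \tag{S8}$$
We prove this for smooth non-increasing kernels $0\le\kappa\le1$ supported in $[0,2]$, with a constant independent of $\kappa$. The general case follows by dominated convergence.

*Step 1: a uniform remainder.* Write the three squared chord lengths as $|\xi_l|^2+E_l$. For $0\le s\le1$, put
$$D_l^s=|\xi_l|^2+sE_l,\qquad I(s)=\iint\Phi\prod_l\kappa(D_l^s)\,dm\,dm.$$
Fix one endpoint of side $l$. By (S1), $D_l^s$ increases along rays from that endpoint, with derivative comparable to $|\xi_l|$. Since $\int|\kappa'|\le1$, polar coordinates give
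$$\int|\kappa'(D_l^s)|\,|\xi_l|\,d\xi_l\le C .$$
Any two sides form a path. Integrating successively, we obtain for $l\ne l'$
$$\iint|\kappa'(D_l^s)\kappa'(D_{l'}^s)|\,|\xi_l||\xi_{l'}|\,du\,dv\le C .$$
As $E_l=O(h^2|\xi_l|^2)$, the mixed terms in $I''(s)$ are $O(h^4)$.

For the term containing $\kappa''(D_l^s)E_l^2$, take $X=u\cdot\nabla_u$, $v\cdot\nabla_v$ or $(u-v)\cdot\nabla_u$, for $l=1,2,3$ respectively. Write $\kappa''(D_l^s)=X[\kappa'(D_l^s)]/XD_l^s$ and integrate by parts. By (S1), both $E_l^2/XD_l^s$ and its $X$-derivative are $O(h^4|\xi_l|^2)$, while $XD_{l'}^s=O(|\xi_{l'}|)$. The two displayed bounds again give $O(h^4)$.

Hence $I(1)=I(0)+I'(0)+O(h^4)$.

*Step 2: symmetry.* Relabelling the vertices of the triangle preserves $du\,dv$ and $W_0$, and permutes the sides up to sign. The average of $\Phi$ over relabellings is zero. So $\iint\Phi F=0$ whenever $F$ is invariant under relabelling.

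Let $W_l$ denote $W_0$ with its $l$-th factor $\kappa$ replaced by $\kappa'$. Insert (S2) and (S3) in $I(0)+I'(0)$. The term of order $1$ vanishes by invariance. The term of order $h^3$ is odd in $(u,v)$ and also vanishes. The coefficient of $h^2$ is
$$-\iint\Phi\Big[\tfrac13K(u,v)W_3+\tfrac1{12}\sum_l|\mathrm{II}(\xi_l,\xi_l)|^2W_l+\tfrac16\big(\mathrm{Ric}(u,u)+\mathrm{Ric}(v,v)\big)W_0\Big]du\,dv .$$
The sum containing $\mathrm{II}$ is invariant, so it contributes nothing.

*Step 3: integration by parts.* We have
$$u\cdot\nabla_vK=0,\qquad v\cdot\nabla_vK=2K,\qquad \operatorname{div}_u\nabla_vK=-2\,\mathrm{Ric}(u,v).$$
The first two identities give $\nabla_vK\cdot\nabla_uW_0=-4KW_3$. After integration by parts in $u$, the coefficient becomes
$$-\tfrac1{12}\iint W_0\Big[\Phi\sum_l\mathrm{Ric}(\xi_l,\xi_l)+\nabla_vK\cdot\nabla_u\Phi\Big]du\,dv .$$
The first term vanishes by invariance. Since $\nabla_u\Phi=(e\cdot(u-2v))\,e$, what remains is
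$$-\tfrac16Z_0\,\mathbb E\big[(e\cdot(U-2V))\,R(U,e,V,U)\big].$$
For $H\in\{U,V\}$, orthogonal invariance gives
$$\mathbb E[H_iU_j(V_aU_b-U_aV_b)]=\beta_H(\delta_{ia}\delta_{jb}-\delta_{ib}\delta_{ja}).$$
Taking traces shows that $\beta_U=0$ and $\beta_V=\beta$. Contracting with $R$ gives $\mathbb E[(e\cdot H)R(U,e,V,U)]=\beta_H\,\mathrm{Ric}(e,e)$. This proves (S8). ∎

### D.2 The Gaussian regime

**Proposition S4.** *In (G), $Q(e)=c_\kappa\sigma^2h^2G_\tau(e)+O(h^3L^C)$.*

*Proof.* As in Lemma S1, the cut-off is negligible. The linear term in (S3) translates both $U$ and $V$ by $h\nabla\log p/(2k)$, and $Q$ is unchanged by translation. After undoing this translation, $\nu$ has density $1+h^2(\Theta-\mathbb E\Theta)+O(h^3L^C)$ relative to the flat law, where
$$\Theta=\sum_i\big(\Gamma(u,t_i)+\Gamma(v,t_i)\big)+\Gamma(u,v)+j_2(u)+j_2(v).$$
The means are now $O(\alpha)$. Put $\Psi=(e\cdot u)(e\cdot v)-\frac\rho2\big((e\cdot u)^2+(e\cdot v)^2\big)$, which has flat mean zero. Then
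$$Q(e)=-h^2\,\mathbb E[\Psi\Theta]+O(h^3L^C).$$

Let subscripts on $\Theta$ denote derivatives in the direction $e$. Two Gaussian integrations by parts, with $\sigma^2(1-\rho^2)=\rho/2$, give
$$\mathbb E[\Psi\Theta]=\sigma^4(1-\rho^2)\,\mathbb E[\rho\,\Theta_{uu}+\Theta_{uv}]=\tfrac12\sigma^2\rho^2\,\mathbb E[\Theta_{uu}+\Theta_{uv}/\rho].$$
Define the quadratic form
$$\chi(t)=\tfrac1{12}\partial_e^2|\mathrm{II}(t,t)|^2=\tfrac23|\mathrm{II}(t,e)|^2+\tfrac13\mathrm{II}(t,t)\cdot\mathrm{II}(e,e).$$
Abbreviate $\mathrm{Ric}(e,e)$ to $\mathrm{Ric}$. The Gauss equation gives
$$\tfrac23K(e,t)+\chi(t)=\mathrm{II}(e,e)\cdot\mathrm{II}(t,t),\qquad\operatorname{tr}\chi=\mathrm{II}(e,e)\cdot\operatorname{tr}\mathrm{II}-\tfrac23\mathrm{Ric}.$$
Also $K_{uu}=2K(e,v)$ and $K_{uv}=-2R(u,e,e,v)$. Hence
$$\begin{aligned}\mathbb E\Theta_{uu}&=\sum_i\mathrm{II}(e,e)\cdot\mathrm{II}(t_i,t_i)+\tfrac23\sigma^2\mathrm{Ric}+(k+2-2\rho)\sigma^2\operatorname{tr}\chi+\operatorname{Hess}\log p(e,e)-\tfrac13\mathrm{Ric},\\ \mathbb E\Theta_{uv}&=-\tfrac23\rho\sigma^2\mathrm{Ric}-2(1-\rho)\sigma^2\operatorname{tr}\chi .\end{aligned}$$
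In $\mathbb E[\Theta_{uu}+\Theta_{uv}/\rho]$, the terms $\sigma^2\mathrm{Ric}$ cancel and $\operatorname{tr}\chi$ has coefficient $-(k-1)/(2(k+2))$. The total is $-G_\tau(e)/(k+2)$. Since $c_\kappa=\rho^2/(2(k+2))$, the claim follows. ∎

## E Proof of Theorem 4

Define $e_\tau$ by $e_\tau\cdot u=\omega_x(t_2-t_1,\dots,t_k-t_1,u)$. Since $\sum t_i=0$, the vector $t_1$ lies in the span of these differences. Thus
$$k!\,h^{-k}f_\tau(u)=e_\tau\cdot u+O(hL^C).$$
Here $\eta=o(h^2)$. By Theorem 3 and the bound $\|(\rho-A_\tau)P_\tau\|=O(\alpha)$, we have uniformly in $\tau$
$$\begin{aligned}(k!h^{-k})^2\langle(\rho-A_\tau)P_\tau f_\tau,f_\tau\rangle_{\pi_\tau}&=c_\kappa\sigma^2h^2\big[G_\tau(e_\tau)+o(1+|e_\tau|^2)\big],\\ (k!h^{-k})^2\|f_\tau\|^2_{\pi_\tau}&=\sigma^2\big[|e_\tau|^2+o(1+|e_\tau|^2)\big].\end{aligned}$$
By (S5),
$$w(\tau)=(Z_0+o(1))(nh^d)^2p(x)^2\exp\Big(-(k+2)\sum_i|t_i|^2\Big).$$

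Substitute these expressions and remove the constant factors. The sums over $\tau$ are then U-statistics of order $k$ whose kernels are bounded and supported on tuples of diameter at most $\delta$. Their variances are $O(n(n\delta^d)^{2k-2})$. After division by $n(nh^d)^{k-1}$, they therefore concentrate about their means.

Compute the means in normal coordinates at one vertex. In the limit, $x$ has density proportional to $p^{k+2}$, and $(t_i)$ has density proportional to $\exp(-(k+2)\sum|t_i|^2)$ on $\{\sum t_i=0\}$. With expectations under this law,
$$\frac{\langle\mathcal R_kf,f\rangle}{h^2\|f\|^2}\longrightarrow(k+1)c_\kappa\,\frac{\mathbb E\,G_\tau(e_\tau)}{\mathbb E|e_\tau|^2}.$$

An orthogonal change of variables gives independent standard Gaussian vectors $g_1,\dots,g_{k-1}$ with $2(k+2)\sum_it_i\otimes t_i=\sum_ag_a\otimes g_a$. The vector $e_\tau$ is a constant multiple of $e=\omega_x(\cdot,g_1,\dots,g_{k-1})$. Formula (4) becomes
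$$G_\tau(e)=\mathrm{Ric}^p(e,e)-\tfrac12\sum_a\mathrm{II}(e,e)\cdot\big(\mathrm{II}(g_a,g_a)-\operatorname{tr}\mathrm{II}\big).$$
Given $x$, we have $\mathbb E|e|^2=k!\,|\omega|^2$ and $\mathbb E\,\mathrm{Ric}^p(e,e)=\mathrm{Ric}^p_{ij}\omega_{iI}\omega_{jI}$. By Wick's formula, each of the $k-1$ summands has mean
$$2\,\mathrm{II}_{ij}\cdot\mathrm{II}_{lm}\,\omega_{ilI'}\omega_{jmI'}=R_{ilmj}\,\omega_{ilI'}\omega_{jmI'} ,$$
where the equality uses the antisymmetry of $\omega$ and the Gauss equation. Hence $\mathbb E[G_\tau(e)\mid x]=(k-1)!\,\langle\mathcal W\omega,\omega\rangle$. The theorem follows because $(k+1)c_\kappa/k=1/(2k(k+1)(k+2))$. ∎

## F Proof of Theorem 5

We may argue along subsequences. In (R), Helly's theorem lets us assume that the kernels converge. If $\eta=o(h^2)$, then $s_n\to0$, and the claim follows from Theorems 2 and 3 because the sample becomes dense.

So assume $\eta\ge ch^2$. Then $\log(1/h)\asymp\log n$. Write $N=nh^d$ and
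$$z=c_\kappa\sigma^2h^2\gamma s_n=\|\psi_e\|_2\sqrt{2d\log(1/h)/N}\asymp\eta .$$

**Linearization.** For any $x\in\mathcal M$, use coordinates at $x$ to define the quadratic form
$$Z_x(e)=(\hat m-m)(\psi_e\mathbf 1_{|u|\le L}),$$
where $\hat m$ now counts all $n$ points. At a vertex, including the vertex itself changes $Z_x$ by $O(1/N)$.

Identity (S7) also holds for $\hat Q$ and $\hat\nu$, and its last term is $O(r^2)$. Apply (S5) to $W\Phi$ and to $W$. Since $\mathbb E[V\mid U]=U/2$,
$$Z_0^{-1}\int W_0(u,v)\Phi(u,v)\,dv=\psi_e(u).$$
By Lemma S1 and (S4), using this flat profile in the linear term of (S5) costs $o(\eta)$. With Propositions S3 and S4, we obtain, w.o.p. and at every vertex,
$$\hat Q(e)=c_\kappa\sigma^2h^2\,\mathrm{Ric}_x(e,e)+Z_x(e)+o(\eta). \tag{S9}$$
Since $r^2=o(\eta)$, Proposition S2 reduces the theorem to finding the minimum of (S9) over vertices $x$ and unit vectors $e$.

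**Nearby centres.** Fix a small $\zeta>0$. Suppose that $x'$ is within $\zeta h$ of $x$, and identify the tangent spaces by parallel transport. The two rescaled coordinate systems differ by $O(\zeta)+o(1)$.

In (G), $\psi_e$ is a Schwartz function. In (R), it is $\kappa(|u|^2)$ times a uniformly Lipschitz function, because $\kappa$ is bounded and monotone. In either case the two integrands differ by $O(\sqrt\zeta)+o(1)$ in $L^2$. Conditioning on the vertex $x$ and applying (S4) gives, w.o.p.,
$$\sup_{|e|=1}|Z_x(e)-Z_{x'}(e)|\le C\sqrt\zeta\,z. \tag{S10}$$
This holds simultaneously for all vertices $x$ and all nearby $x'$ in any deterministic set of polynomial size.

**Lower bound.** Take a $\zeta h$-net of $\mathcal M$, and a $\zeta$-net of unit vectors at each of its points. There are $O_\zeta(h^{-d})$ pairs $(x',e)$. For each pair, Bernstein's inequality gives
$$\mathbb P\big(|Z_{x'}(e)|>(1+\zeta)z\big)\le h^{d(1+\zeta)^2+o(1)} .$$
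The norm of a quadratic form is at most $(1-2\zeta)^{-1}$ times its largest absolute value on a $\zeta$-net. A union bound and (S10) show that, with probability tending to one, $Z_x(e)\ge-(1+C\sqrt\zeta)z$ for all vertices $x$ and unit vectors $e$.

**Upper bound.** In a fixed ball on which $\lambda_1(\mathrm{Ric})\le\mathrm{Ric}_*+\zeta$, choose $h^{-d+o(1)}$ points $x_a$ at mutual distances at least $3\delta$. Let $e_a$ be a unit vector minimizing $\mathrm{Ric}_{x_a}$.

Replace the sample size by an independent Poisson variable of mean $n$, keeping the same centring. The resulting variables $Z_a^*=Z^*_{x_a}(e_a)$ are independent. Since $z\to0$, for each fixed $t$,
$$\log\mathbb E\,e^{tNzZ_a^*}=N\int_{|u|\le L}\big(e^{tz\psi_{e_a}}-1-tz\psi_{e_a}\big)\,dm=\big(\tfrac12+o(1)\big)t^2Nz^2\|\psi_e\|_2^2 .$$
The Gärtner–Ellis theorem gives, uniformly in $a$,
$$\mathbb P\big(Z_a^*\le-(1-\zeta)z\big)=h^{d(1-\zeta)^2+o(1)} .$$
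By independence, at least one of these events occurs with probability tending to one.

With probability tending to one, the Poisson and original samples differ by at most $\sqrt n\log n$ points, and each ball of radius $\delta$ about an $x_a$ receives $O(\delta^d\sqrt n\log n+\log n)$ of them. This changes each $Z_a^*$ by $O(n^{-1/2}L^d\log n+\eta^2)=o(\eta)$.

By Assumption 1, w.o.p. every $x_a$ has a vertex within distance $\zeta h$. By (S10), some vertex $x$ and unit vector $e$ therefore satisfy
$$Z_x(e)\le-(1-C\sqrt\zeta)z,\qquad \mathrm{Ric}_x(e,e)\le\mathrm{Ric}_*+\zeta+o(1).$$
Insert the two bounds in (S9), divide by $c_\kappa\sigma^2h^2$, and let $\zeta\to0$. ∎
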